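# On the cost of determining all tolerances for min-max combinatorial optimization problems with a polyhedral description

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the cost of finding all tolerances of an optimal or ε-optimal solution to a 0-1 min-max problem with the cost of solving the problem. Ghosh and Sierksma [7] obtain the tolerances by solving the problem again for each of its $n$ elements. We show that this factor $n$ can be removed when the convex hull of the feasible solutions is accessible. If the hull is given by a separation oracle, then $O(n\log n)$ calls determine all tolerances, and the running time is polynomial if the affine hull is known. In the worst case a deterministic algorithm needs $\Omega(n\log n)$ calls just to find the optimal value, or a single tolerance. For min-sum objectives, in contrast, finding all tolerances needs $\Omega(n^2)$ calls. We also remove the factor $n$, up to logarithms, for min-max problems with a given extended linear formulation and for min-max matroid intersection with rank oracles.

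**1. Introduction and motivation.** The purpose of sensitivity analysis is to say how a solution responds to changes in the data without solving the problem anew for each change. In the tolerance approach one asks, for every cost coefficient, how far it can move before a given solution stops being optimal or ε-optimal.

The complexity of this task for general combinatorial optimization problems (COPs) has been studied up to polynomial factors. Van Hoesel and Wagelmans [10] treated min-sum objectives, Ramaswamy *et al.* [16] optimal solutions to min-max problems, and Ghosh and Sierksma [7] ε-optimal solutions to min-max problems. Under suitable assumptions, each of these papers finds that sensitivity analysis is polynomial exactly when optimization is. The method of [7], however, solves up to two new instances per element, which is the work that sensitivity analysis is meant to avoid. Faster methods have been found for individual min-max problems, for example undirected bottleneck paths (Ramaswamy *et al.* [17], Kaymakov and Malyshev [14]) and bottleneck assignments and spanning trees (Turkensteen and Jäger [21]; see also [12]). We know of no earlier method for general COPs that avoids the factor $n$.

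An instance of a COP consists of a ground set $G$ of $n$ elements, a cost $c_e$ for each $e\in G$, and a non-empty family $\mathcal S$ of non-empty subsets of $G$, called *solutions*. The objective is $z(S)=\max\{c_e:e\in S\}$ for a *min-max COP*, and $z(S)=\sum_{e\in S}c_e$ for a *min-sum COP*. Its minimum is denoted by $z^*$. For $\varepsilon\ge0$, a solution $S$ is *ε-optimal* if $z(S)-z^*\le\varepsilon|z^*|$. We study the problem of [7], allowing $\varepsilon=0$.

**Problem SAε:** All tolerances of an ε-optimal solution
**Input:** An instance, $\varepsilon\ge 0$, and an ε-optimal solution $S^\varepsilon$.
**Output:** For every $e\in G$, the supremum $\beta_e$ of the increases and the supremum $\alpha_e$ of the decreases of $c_e$ under which $S^\varepsilon$ is still ε-optimal.

If $\mathcal S$ can only be reached through a solver, the factor $n$ is unavoidable. Take unit costs, let $\mathcal S$ consist of $G$ and all the sets $G\setminus\{e\}$, and let $S^\varepsilon=G$. If the solver never returns $G\setminus\{e\}$, then removing this solution is consistent with all its answers, and changes $\beta_e$ from $\varepsilon$ to $\infty$.

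We therefore identify solutions with their incidence vectors and work with the polytope $P=\operatorname{conv}\mathcal S$. A *separation oracle* takes a rational point $y$, and either confirms that $y\in P$ or returns a rational inequality that is valid for $P$ and violated by $y$. Every COP whose min-sum version is polynomially solvable for arbitrary costs has a polynomial time separation oracle, and its affine hull can be found in polynomial time (Grötschel *et al.* [8]). A theorem of Jiang [13] shows that one optimization over $P$ takes $O(n\log n)$ calls if running time is not restricted. Together with [7] this gives $O(n^2\log n)$ calls for SAε.

Our main result is that for min-max COPs the optimal value, one tolerance, and all tolerances have the same worst-case deterministic complexity, namely $\Theta(n\log n)$ calls (Theorems 5 and 9). For min-sum COPs all tolerances need $\Omega(n^2)$ calls, even with randomization (Theorem 10). So the two objectives, which look alike up to polynomial factors, differ in the cost of sensitivity analysis by a factor of almost $n$.

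The saving also appears in two more explicit settings. Given an extended formulation of $P$, all tolerances are obtained in $O(\log n)$ rounds of linear programming, and each round has at most a constant times as many variables as the formulation (Theorem 7). For the common bases of two matroids they are obtained from two optimizations and $O(n\log^2n)$ rank evaluations (Theorem 8).

The common reason is that min-max tolerances depend only on two *chains of faces* of $P$, and a whole chain can be explored at about the cost of one face. The tools for doing so are borrowed. Lemmas 3 and 4 use the methods of centers of gravity and of inscribed ellipsoids [9, 19]. Lattice points are combined with central cuts in [2] and [13], and centroids are used to follow nested convex bodies in [1]. The recursion in Lemma 6 and Theorem 8 is modeled on Tarjan's algorithm for nested strong components [20].

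**2. Sensitivity analysis.** In this section the objective is of the min-max type. We write $x(Y)=\sum_{e\in Y}x_e$, and we put $z(\emptyset)=-\infty$, which differs from the convention of [7]. The *thresholds* of an element $e$ are

$$a_e=\min\{z(S\setminus\{e\}):S\in\mathcal S\},\qquad b_e=\min\{z(S):S\in\mathcal S,\ e\notin S\},$$

where $b_e=\infty$ if every solution contains $e$. The first lemma restates the argument of [7, Theorem 2].

LEMMA 1. *Given all thresholds, SAε can be solved with $O(n)$ arithmetic operations, for any $\varepsilon\ge0$ and any ε-optimal solution.*

*Proof.* Replace $c_e$ by $\theta$, and let $a'$ be the least value of $z(S\setminus\{e\})$ over the solutions containing $e$. The new optimal value is $\min\{b_e,\max\{a',\theta\}\}$. Since $a_e=\min\{a',b_e\}$, it equals $\min\{b_e,\max\{a_e,\theta\}\}$.

The new value of $S^\varepsilon$ is $z(S^\varepsilon)$ if $e\notin S^\varepsilon$, and $\max\{z(S^\varepsilon\setminus\{e\}),\theta\}$ otherwise. It is known from the two largest costs in $S^\varepsilon$. Both functions of $\theta$ are piecewise linear with at most three pieces, so $\alpha_e$ and $\beta_e$ take a constant number of operations. ∎

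Number the elements so that $c_{e_1}\le\dots\le c_{e_n}$. Put $G_t=\{e_1,\dots,e_t\}$, $\gamma_t=c_{e_t}$ and $\gamma_0=-\infty$. Let $t^*$ be the least $t$ for which $G_t$ contains a solution, so that $z^*=\gamma_{t^*}$. Every solution meets the set $H=G\setminus G_{t^*-1}$. Define

$$\mathcal S_t=\{S\in\mathcal S:S\subseteq G_t\}\qquad(0\le t\le n),$$

$$\mathcal T_t=\{S\in\mathcal S:|S\cap H|=1,\ S\setminus H\subseteq G_t\}\qquad(0\le t<t^*).$$

The inequalities $x\ge0$ and $x(H)\ge1$ are valid for $P$, so these families are the vertex sets of two chains of faces. Note that $\mathcal T_{t^*-1}\supseteq\mathcal S_{t^*}\neq\emptyset$.

LEMMA 2. *Let $e\in G$.*

(i) *We have $b_e=\gamma_t$ for the least $t$ such that some member of $\mathcal S_t$ avoids $e$, and $b_e=\infty$ if there is no such $t$.*

(ii) *If $e\in H$ and $e$ lies in a member of some $\mathcal T_t$, then $a_e=\gamma_t$ for the least such $t$. Otherwise $a_e=z^*$.*

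*Proof.* For $Y\subseteq G$ we have $z(Y)=\gamma_t$, where $t$ is the least index with $Y\subseteq G_t$. This gives (i). It also gives $a_e=\gamma_t$ for the least $t$ such that some solution satisfies $S\setminus\{e\}\subseteq G_t$. This index is at most $t^*$. For $t<t^*$, the inclusion holds if and only if $S\cap H=\{e\}$ and $S\in\mathcal T_t$, because $S$ must meet $H$. ∎

A *sweep* maintains a non-empty family $\mathcal F$, which is initially either $\mathcal S$ or $\mathcal T_{t^*-1}$. An element is *used* if it lies in some member of $\mathcal F$, and *forced* if it lies in all of them. A *report* lists the used and the forced elements. After a report we may *delete* an element that is not forced, which removes from $\mathcal F$ the members containing it. No element is deleted twice, so a sweep has at most $n+1$ reports.

Let $g(x)$ be the sum of $x_e$ over the deleted elements, plus $x(H)-1$ if the sweep started from $\mathcal T_{t^*-1}$. On solutions, $g$ takes integer values between $0$ and $2n$, and it vanishes exactly on $\mathcal F$.

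LEMMA 3. *An entire sweep can be carried out deterministically with $O(n\log n)$ calls to a separation oracle.*

*Proof.* We maintain a set $C\subseteq\{0,1\}^G$ that contains $\mathcal F$ and on which $g$ vanishes. Initially $C$ consists of all 0-1 points with $g=0$. When $e$ is deleted we discard the points with $x_e=1$.

To make a report, submit the centroid $y$ of $R=\operatorname{conv}C$, taken within its affine hull. If the oracle returns an inequality, discard the points of $C$ that violate it and repeat. Otherwise $y\in P$ and $g(y)=0$, so $y\in\operatorname{conv}\mathcal F$. If $0<y_e<1$, then $e$ is used and not forced. If $y_e\in\{0,1\}$, then $x_e=y_e$ throughout $R$, since $y$ is in the relative interior of $R$. So $y$ gives the report.

It remains to count the inequalities returned. Put $K=10n^2$ and $\Phi(R)=|KR\cap\mathbb Z^G|$. Then $1\le\Phi\le(K+1)^n$, and $\Phi$ never increases.

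Let $d=\dim R\ge1$, and translate a vertex of $R$ to the origin. Let $\Lambda$ be the lattice of integer points in the span of $R$, and normalize volume so that $\Lambda$ has determinant 1. The parallelepiped spanned by $d$ linearly independent vertices lies in $dR$, and it contains a measurable fundamental domain $D$ of $\Lambda$. For $q\in KR\cap\Lambda$, the sets $q+D$ are disjoint and lie in $(K+d)R$. The sets $q-D$ cover $(K-d)R$, because for each $p\in(K-d)R$ there is $u\in D$ with $p+u\in\Lambda$. Hence

$$(K-d)^d\operatorname{vol}R\le\Phi(R)\le(K+d)^d\operatorname{vol}R.$$

At most $n$ of the inequalities lower the dimension of $R$. Suppose that an inequality replaces $R$ by a polytope $R'$ of the same dimension. By Grünbaum's theorem [9], a closed halfspace through the centroid of a convex body contains a fraction at least $\exp(-1)$ of its volume. So $\operatorname{vol}R'\le0.64\operatorname{vol}R$, and

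$$\frac{\Phi(R')}{\Phi(R)}\le0.64\Big(\frac{K+d}{K-d}\Big)^d\le0.64\exp(2/9)<0.8.$$

This can happen only $O(n\log n)$ times. ∎

This procedure takes exponential time. To make it polynomial we use the following result of Tarasov *et al.* [19] and Khachiyan and Todd [15]. Let $w(Q)$ be the largest volume of an ellipsoid inside $Q$. There is an absolute constant $\rho<1$ with this property: given a full-dimensional rational polytope $Q$ by its inequalities, one can find in deterministic polynomial time a rational point $y\in Q$ such that

$$w(Q\cap X)\le\rho\,w(Q)\tag{1}$$

for every closed halfspace $X$ that does not have $y$ in its interior. The point $y$ is the center of an inscribed ellipsoid of nearly maximum volume.

LEMMA 4. *If the affine hull of $P$ is given, an entire sweep can be carried out deterministically with $O(n\log n)$ calls, in time polynomial in $n$ and in the encoding lengths of the hull and of the oracle's answers.*

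*Proof.* We may assume $d=\dim P\ge1$. Choose $d$ coordinates onto which the affine hull projects bijectively, and so identify the hull with $\mathbb R^d$. Then $P$ is a full-dimensional 0-1 polytope, and $\operatorname{vol}P\ge1/d!$. By John's theorem (see [8]), the largest inscribed ellipsoid, enlarged $d$ times about its center, covers $P$. Hence $w(P)\ge d^{-2d}$.

Put $\delta=(1-\rho)/(2n)$. Let $Q$ be the polytope in the affine hull defined by $0\le x\le1$, by all inequalities returned so far, and by $g(x)\le\delta$ for the current and all earlier functions $g$. Deletions only increase $g$ on $P$, so $Q\supseteq\{x\in P:g(x)\le\delta\}$. In particular, $Q$ contains $v+\frac{\delta}{2n}(P-v)$ for each $v\in\mathcal F$. Thus at all times

$$(\delta/2n)^d\,d^{-2d}\le w(Q)\le1.$$

To make a report, submit the point $y$ of (1), and repeat until the oracle confirms that $y\in P$. Each returned inequality multiplies $w(Q)$ by at most $\rho$. So only $O(n\log n)$ are returned during the whole sweep.

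Suppose that $y\in P$, and let $\ell(x)$ be either $x_e$ or $1-x_e$. We distinguish two cases.

1. The function $\ell$ vanishes on $\mathcal F$. Since $g\ge1$ on all other solutions, $\ell\le g$ on $P$. Hence $\ell(y)\le\delta$.
2. Some $v\in\mathcal F$ has $\ell(v)=1$. Put $\mu=\ell(y)$. If $\mu<1$, then $\{\ell\ge\mu\}$ is a halfspace with $y$ on its boundary, and its intersection with $Q$ contains $\mu v+(1-\mu)Q$. By (1), $(1-\mu)^d\le\rho$. So whether or not $\mu<1$, we have $\mu\ge(1-\rho)/d>\delta$.

It follows that $e$ is used if and only if $y_e>\delta$, and forced if and only if $1-y_e\le\delta$. ∎

THEOREM 5. *For every min-max COP, an optimal solution and all thresholds can be determined deterministically with $O(n\log n)$ calls to a separation oracle for $P$. No further calls are needed to solve SAε, for any $\varepsilon\ge0$ and any ε-optimal solution. If the affine hull of $P$ is given, the running time can be made polynomial.*

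*Proof.* We use the following algorithm.

ALGORITHM $\mathcal A$
**Input:** The elements in order of cost, and a separation oracle for $P$.
**Output:** All thresholds.

```
begin
   b_e ← ∞ for all e;  start a sweep from 𝒮;
   for t = n, n−1, ..., 1 do
   begin
      Obtain a report;  b_e ← γ_t for every e that is not forced;
      if e_t is forced then set t* ← t and leave the loop;
      Delete e_t;
   end
   a_e ← γ_{t*} for all e;  start a sweep from 𝒯_{t*−1};
   for t = t*−1, ..., 0 do
   begin
      Obtain a report;  a_e ← γ_t for every used e in H;
      if t = 0 or e_t is forced then leave the loop;
      Delete e_t;
   end
end.
```

At index $t$ the first sweep reports on $\mathcal S_t$ and the second on $\mathcal T_t$. In either chain, $e_t$ is forced exactly when the next family is empty. So the output is correct by Lemma 2.

To obtain an optimal solution, continue the first sweep by deleting elements that are used but not forced. When there is no such element, $\mathcal F$ consists of a single member of $\mathcal S_{t^*}$. The bounds follow from Lemmas 1, 3 and 4. ∎

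We next suppose that $P$ is given explicitly, as a projection of a polyhedron. Let $W\subseteq\mathbb R^N$ be a subspace in which each coordinate $j$ has a *release level* $\sigma_j\in\{0,\dots,n\}$, where $n\le N$. Call $y\in W$ *$t$-admissible* if $y\ge0$ and $y_j=0$ whenever $\sigma_j>t$. The *entry level* $\tau_j$ is the least $t$ for which some $t$-admissible vector has $y_j>0$. We put $\tau_j=n+1$ if there is no such $t$.

We use two published algorithms, both with an exponent $\omega'<2.38$. Gaussian elimination on a matrix with $O(k)$ rows and columns takes $O(k^{\omega'})$ arithmetic operations [11]. Next, consider a feasible linear program in standard form with $k$ variables and independent equations, whose data and feasible points are bounded by $\Gamma$. The deterministic algorithm of van den Brand [3] finds a non-negative point whose objective value is at most $\eta$ worse than the optimum, and which violates the equations by at most $\eta$ in the $\ell_1$-norm. It takes $O(k^{\omega'}\log(k\Gamma/\eta))$ arithmetic operations.

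LEMMA 6. *Let $W$ be the kernel of a given integer matrix with $O(N)$ rows, and let $\Delta\ge2$ be a given bound on the absolute values of its subdeterminants. All entry levels can be found in $O(\log n)$ rounds, each consisting of eliminations and linear programs with $O(N)$ variables altogether. This takes $O(N^{2.38}\log\Delta)$ arithmetic operations.*

*Proof.* A non-zero vector of a subspace is *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors whose non-zero entries agree with it in sign (see, for example, [5]). Call a subspace *balanced* if the ratio of any two non-zero entries of an elementary vector is at most $\Delta$ in absolute value. By Cramer's rule, $W$ is balanced.

As in [5], this property survives two operations. If we restrict to the vectors supported in a given set, elementary vectors of the new subspace are elementary in the old one. If we project onto a set of coordinates, take an elementary vector $y'$ of the projection, lift it, and decompose the lift as above. Some summand has a non-zero projection. Its support lies in that of $y'$, so it is a multiple of $y'$.

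We first show how to find $J=\{j:\tau_j\le s\}$ in a balanced subspace, for one level $s$, with a linear program of the kind used in [6]. Restrict to the coordinates with $\sigma_j\le s$, say $k$ in number. After permuting coordinates, write the resulting subspace $W'$ as the kernel of a matrix $(I,D)$. The entries of $D$ are ratios of entries of elementary vectors, so they are bounded by $\Delta$. Consider

$$\max\Big\{\sum_j p_j:\ (I,D)(p+q)=0,\ 0\le p\le1,\ 0\le q\le k\Delta\Big\}.$$

Each $j\in J$ is in the support of a non-negative elementary vector, which we scale to have least non-zero entry 1. The sum of these vectors has entries between 1 and $k\Delta$ on $J$. So the optimal value is $|J|$.

Add slack variables, and solve the program to accuracy $\eta=1/(5k\Delta)$. Then all $p_j\le1+\eta$. By correcting the coordinates belonging to $I$, we obtain $y\in W'$ within $\ell_1$-distance $\eta$ of $p+q$. The negative entries of $y$ have total absolute value at most $\eta$.

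Let $j\notin J$. In the decomposition of $y$, every summand that is positive at $j$ has a negative entry. Hence $y_j\le\Delta\eta$, and $p_j\le2\Delta\eta\le2/5$. For $j\in J$ it follows that

$$p_j\ge|J|-\eta-(|J|-1)(1+\eta)-2(k-|J|)\Delta\eta\ge1-2k\Delta\eta=3/5.$$

So $J=\{j:p_j>1/2\}$.

Now let $W_1$ be the restriction of the subspace to vectors supported in $J$, and $W_2$ its projection onto the other coordinates. We claim that every coordinate keeps its entry level. For $W_1$ this holds because all $t$-admissible vectors with $t\le s$ are supported in $J$. For $W_2$, projections of $t$-admissible vectors are $t$-admissible. Conversely, let $y'\in W_2$ be $t$-admissible with $y'_j>0$. Lift $y'$, and add a large multiple of an $s$-admissible vector with support $J$. The result is $\max\{s,t\}$-admissible and positive at $j$. Since $\tau_j>s$, we get $\tau_j\le t$, which proves the claim.

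Choose $s$ in the middle of the interval of possible entry levels, and recurse on $W_1$ and $W_2$ with the two halves of the interval. Matrices for the two subspaces are obtained by elimination. The recursion has depth $O(\log n)$, and the subproblems at each depth have disjoint sets of coordinates. The total cost is $O(N^{\omega'}\log(N\Delta)\log n)$. ∎

THEOREM 7. *Suppose that a min-max COP is given by a formulation*

$$P=\{x\ge0:\ Ax+Bu=h\text{ for some }u\ge0\}$$

*with integer data, $N$ variables and at most $N$ equations. Let $\Delta\ge2$ be a given bound on the absolute values of the subdeterminants of $(A,B,h)$. Then SAε can be solved in $O(\log n)$ rounds as in Lemma 6, and hence deterministically with $O(N^{2.38}\log\Delta)$ arithmetic operations.*

*Proof.* Let $W$ be the space of all $(x,u,\bar x,\lambda)$ with $Ax+Bu=\lambda h$ and $x_e+\bar x_e=\lambda$ for all $e$. In a non-negative vector of $W$, either $x=\bar x=0$ and $\lambda=0$, or $\lambda>0$ and $x/\lambda\in P$. Every point of $P$ arises in this way.

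Give $x_{e_i}$ release level $i$, and all other variables release level 0. The points $x/\lambda$ that come from $t$-admissible vectors form the face $\operatorname{conv}\mathcal S_t$. So the entry level of $\lambda$ is $t^*$, and that of $\bar x_e$ determines $b_e$ by Lemma 2(i).

Next add the equation $x(H)=\lambda$, and change the release level of $x_e$ to 0 for $e\in H$. For $t<t^*$, the $t$-admissible vectors now give the face $\operatorname{conv}\mathcal T_t$. So the entry levels of the $x_e$ with $e\in H$ determine all $a_e$ by Lemma 2(ii).

Without the column of $\lambda$ and the added equation, each non-zero subdeterminant of the system is, up to sign, 1 or a subdeterminant of $(A,B)$. The column of $\lambda$ is, up to sign, the sum of $h$ and $n$ unit vectors. The added equation has at most $n+1$ non-zero coefficients, all $\pm1$. By multilinearity, all subdeterminants are bounded by $(n+1)^2\Delta$. The result follows from Lemmas 6 and 1. ∎

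For comparison, solving the formulation once with [3] has the same operation bound, and solving it again for each element multiplies that bound by $n$.

Finally, let $\mathcal S$ be the family of common bases of two matroids on $G$, both of rank $r$, with rank functions $r_1$ and $r_2$. For $k\in\{r-1,r\}$, let $I_k$ be a common independent set of size $k$ that lies in $G_t$ for the least possible $t$. Each of these two sets is the answer to one min-max optimization.

THEOREM 8. *For min-max matroid intersection, given $I_r$ and $I_{r-1}$, SAε can be solved deterministically in polynomial time with $O(n\log^2n)$ rank evaluations.*

*Proof.* Let $I$ be a common independent set. Its exchange digraph $D(I)$ has vertex set $G$. For $u\in I$ and $v\notin I$, it has the arc $u\to v$ if $I-u+v$ is independent in the first matroid, and the arc $v\to u$ if this set is independent in the second.

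For non-empty $Y\subseteq I$ and $Z\subseteq G\setminus I$, there is an arc from $Y$ to $Z$ if and only if $r_1((I\setminus Y)\cup Z)>|I\setminus Y|$. Arcs from $Z$ to $Y$ are detected in the same way by $r_2$. So two evaluations decide whether there is an arc from any set of vertices to any disjoint set.

*The thresholds $b_e$.* Put $S=I_r$. If $e\notin S$, then $b_e=z^*$. Let $e\in S$ and $t\ge t^*$. We claim that some $T\in\mathcal S_t$ avoids $e$ if and only if $e$ lies on a directed cycle of $D(S)$ inside $G_t$.

Given $T$, Brualdi's exchange theorem [18, Chapter 39] provides a perfect matching of arcs from $S\setminus T$ to $T\setminus S$, and one in the opposite direction. Their union has a cycle through $e$. Conversely, take a cycle through $e$ with $2k$ arcs. Its arcs define $k$ bases of each matroid, and the two collections have the same average $x$. This point is supported in $G_t$ and has $x_e<1$. By Edmonds' theorem [18, Chapter 41], a point in both base polytopes is a convex combination of common bases. One of these lies in $\mathcal S_t$ and avoids $e$.

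Let $\mathcal C_t$ be the partition of $G$ into the strong components formed by the arcs inside $G_t$. These partitions become coarser as $t$ grows, and by the claim they determine all $b_e$. The strong components of a digraph with $k$ nodes can be found by two depth-first searches. These make $O(k)$ requests for an unvisited out-neighbor or in-neighbor. Each request is answered by bisection with $O(\log n)$ evaluations, also when the nodes are contracted sets of vertices. In particular, $\mathcal C_n$ costs $O(n\log n)$ evaluations, while $\mathcal C_0$ consists of singletons.

Given $\mathcal C_i$ and $\mathcal C_j$, we compute $\mathcal C_s$ for $s=\lfloor(i+j)/2\rfloor$. Contract the classes of $\mathcal C_i$, and ignore those that are also classes of $\mathcal C_j$, since they lie on no cycle of the contracted digraph. At most $2(|\mathcal C_i|-|\mathcal C_j|)$ nodes remain. We then recurse on the two halves of the interval. At each depth the numbers of nodes add up to at most $2n$, so all partitions cost $O(n\log^2n)$ evaluations.

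*The thresholds $a_e$.* Put $I=I_{r-1}$, and let $t_0<t^*$ be the least index with $I\subseteq G_{t_0}$. For $t<t_0$ the family $\mathcal T_t$ is empty. Call $v\notin I$ a *source* if $I+v$ is independent in the first matroid, and a *sink* if it is independent in the second. A set containing $I$ contains a common base if and only if $D(I)$ has a path from a source to a sink inside that set [18, Chapter 41].

For $t_0\le t<t^*$, let $R_t$ be the set of vertices reachable from a source inside $G_t$, and $R'_t$ the set of vertices that reach a sink inside $G_t$. There is no source-sink path inside $G_t$. Hence $e\in H$ lies in a member of $\mathcal T_t$ if and only if both of the following hold:

1. $e$ is a source, or receives an arc from $R_t$.
2. $e$ is a sink, or sends an arc to $R'_t$.

The sets $R_t$ grow with $t$. Whenever $t$ increases, add the new element if it is a source. Then repeatedly find by bisection an unreached vertex of $G_t$ that receives an arc from the reached set. Each vertex is added once, so all $R_t$, and likewise all $R'_t$, cost $O(n\log n)$ evaluations. A bisection on $t$ for each $e\in H$ completes the proof, by Lemmas 2 and 1. ∎

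The two optimizations take $O(n\sqrt r\log^2n)$ rank evaluations, by bisection on $t$ and the algorithm of [4]. The whole sensitivity analysis therefore fits within the same bound.

**3. Lower bounds.** We return to separation oracles. The bounds below are worst cases over the instance and over the oracle's choice of violated inequalities. They place no restriction on running time.

THEOREM 9. *A deterministic algorithm needs $\Omega(n\log n)$ calls to a separation oracle to find the optimal value of a min-max COP. For each $\varepsilon\ge0$, the same holds for finding one upper tolerance of a given optimal solution. Both statements hold even if $P$ is known to be full-dimensional and all costs are 1 or 2.*

*Proof.* It suffices to take $n=4^L$ with $L\ge4$, since unconstrained elements of cost 1 can be added. For $0\le j\le L$, divide the coordinates into consecutive *$j$-blocks* of length $2^j$. Give cost 2 to two elements $e',e''$ in different $L$-blocks, and cost 1 to all others. We describe an adversary that rejects each of the first $(L-1)n/8$ queries.

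*Simplices.* For every $j$-block $B$, the adversary constructs a set $V_B\subseteq\{0,1\}^B$ of $2^j+1$ affinely independent points. For a 0-block, $V_B=\{0,1\}$. If $B$ has halves $B'$ and $B''$, then $V_B$ is the edge set of a spanning tree of the complete bipartite graph with sides $V_{B'}$ and $V_{B''}$. Here an edge $(u,v)$ is read as the concatenation of $u$ and $v$.

The tree has $2^j+1$ edges. In an affine dependence among them, the coefficients at each vertex of the tree sum to zero. Removing leaves one at a time shows that all coefficients vanish, so the edges are affinely independent. Since the trees are spanning, each point of $V_B$ extends to a point of $V_{\hat B}$ for every block $\hat B\supseteq B$. For $v\in V_B$, let $\lambda_v$ be the affine function of the coordinates in $B$ that is 1 at $v$ and 0 at the other points of $V_B$. These functions sum to 1.

*Stages.* The trees for the 1-blocks are arbitrary. For $j=2,\dots,L$, the trees for the $j$-blocks are chosen during stage $j$. Put $s=2^{j-1}+1$. In each $j$-block $B$, all $s$ points of $V_{B'}$ are initially *active*. During the stage, pairs of them cease to be active and are *attached* to a point of $V_{B''}$. The block is *open* while it has more than one active point, and hence at least three. Define

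$$m_B=\sum_{u\text{ active}}\lambda_u,\qquad \mu_v=\lambda_v-\sum_{u\text{ attached to }v}\lambda_u\quad(v\in V_{B''}).$$

Then $\sum_v\mu_v=m_B$. A query $y$ is answered in one of two ways.

1. Some open block has $m_B(y)>0$. Choose $v$ with $\mu_v(y)\le m_B(y)/s$. The two active points with the largest values of $\lambda_u(y)$ have total value at least $2m_B(y)/s$. Attach both to $v$. The updated function has $\mu_v(y)<0$, and the adversary returns $\mu_v(x)\ge0$.
2. All open blocks have $m_B(y)\le0$. The adversary returns $\sum_{B\text{ open}}m_B(x)\ge1$.

The stage ends when exactly half of the $j$-blocks are open. Closing a block takes $2^{j-2}$ answers of the first kind, so a stage lasts at least $(n/2^{j+1})2^{j-2}=n/8$ queries. The tree of each block is then formed as follows. Each attached point is joined only to the point it is attached to. One active point is joined to all of $V_{B''}$, and each other active point is joined to one arbitrary point of $V_{B''}$.

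*Consistent instances.* Suppose that the algorithm stops after fewer than $(L-1)n/8$ queries. End the current and all remaining stages at once. In every stage, at least half of the blocks are then open at its end. Let $C$ be the set of points of $\prod_BV_B$, the product being over the $L$-blocks, that satisfy all returned inequalities.

Inequalities of the first kind hold on the whole product, because an attached point is a leaf of its tree. Each function $m_B$ is non-negative on the product, and the sets of open blocks and of active points only shrink. So a point of the product satisfies all inequalities of the second kind from stage $j$ as soon as it extends a point that is active, in a block that is open, at the end of that stage.

For each $j$, at least $2^{L-1}\ge L+2$ of the $L$-blocks contain such an open $j$-block. Given any three $L$-blocks, we can therefore choose $L-1$ further distinct $L$-blocks, one for each stage, and satisfy the inequalities of that stage within its block. This proves:

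(∗) *For any three $L$-blocks, points can be fixed on all other $L$-blocks so that every choice of points from the sets $V_B$ on these three gives a point of $C$.*

Let $\mathcal S'=C\setminus\{0\}$, and let $\mathcal S''$ consist of the points of $C$ that contain $e'$ or $e''$. Each $V_B$ is full-dimensional, so it takes both values in every coordinate. By (∗), some non-zero point of $C$ avoids both $e'$ and $e''$. Thus $\mathcal S'$ has optimal value 1, while $\mathcal S''$ is non-empty and has optimal value 2.

For any $L$-block $B$, one of $e',e''$ lies outside $B$. By (∗), $\mathcal S''$ contains a translate of $V_B$. Hence both $\mathcal S''$ and $\mathcal S'\supseteq\mathcal S''$ have full-dimensional hulls. All answers are correct for both families, so the algorithm fails on one of them.

*One tolerance.* Given an instance with costs 1 and 2 and optimal value $z^*$, add an element $f$ of cost 1 and the single new solution $\{f\}$. This solution is optimal, and $\beta_f=(1+\varepsilon)z^*-1$. The new polytope is a full-dimensional pyramid over $P$.

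A query $(y,y_f)$ to the pyramid needs at most one query to $P$. First check the valid inequalities $x_f\ge0$ and $0\le x_e\le1-x_f$. If they hold and $y_f=1$, the point is the apex. If they hold and $y_f<1$, submit $y/(1-y_f)$, and replace a returned inequality $a\cdot x\le a_0$ by $a\cdot x\le a_0(1-x_f)$. So finding $\beta_f$ takes at least as many calls as finding $z^*$. ∎

THEOREM 10. *For every $\varepsilon\ge0$, solving SAε for min-sum COPs needs $\Omega(n^2)$ calls to a separation oracle. This holds for the expected number of calls of any randomized algorithm that is correct with probability at least $2/3$, even for vertex covers of bipartite graphs and with an optimal solution given.*

*Proof.* Let $G=U\cup V$ with $|U|=|V|=m\ge2$. The elements of $U$ cost 1 and those of $V$ cost $m$. The solutions are the vertex covers of a bipartite graph with sides $U$ and $V$. Their convex hull is full-dimensional, and is described by $0\le x\le1$ and by $x_u+x_v\ge1$ for the edges $uv$ (see [18]). The oracle returns the first violated inequality of this description, in an order fixed in advance.

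Compare the complete bipartite graph with the graph obtained by removing one edge $uv$. In both, $U$ is optimal and costs $m$. If the cheapest cover avoiding $u$ costs $b$, then the upper tolerance of $u$ for $S^\varepsilon=U$ is $(1+\varepsilon)b-m$. In the complete graph this cover is $V$, and $b=m^2$. Without the edge $uv$ it is $G\setminus\{u,v\}$, and $b=m^2-1$. So the correct outputs differ.

Run the algorithm on both graphs with the same random choices. The runs coincide unless the oracle for the complete graph returns the inequality of $uv$. Both runs are correct with probability at least $1/3$, so this inequality is returned with probability at least $1/3$. Summing over all edges gives at least $m^2/3=n^2/12$ expected calls on the complete graph. ∎

By [13], one min-sum optimization takes $O(n\log n)$ calls. So Theorem 10 shows that, in this model, solving a min-sum problem again for each element is optimal up to a logarithmic factor. Theorems 5 and 9 show the opposite for min-max problems: up to a constant factor, the complete sensitivity analysis needs no more calls in the worst case than a deterministic computation of the optimal value. This is a quantitative form of the conclusion of [7], and it holds without assuming that an ε-optimal solution is easy to find.

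The results have limits. They compare sensitivity analysis with optimization under the same access to the problem, and a special-purpose solver may be much faster than a general polyhedral method. Theorem 9 is proved only for deterministic algorithms. Finally, the projections in Lemma 6 can make a sparse matrix dense, and we do not know whether the factor $n$ can always be removed while preserving sparsity.
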